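# Parametric Bisubmodular Function Minimization: The Directions That Yield a Signed Ring Family

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige showed that the minimizers of a bisubmodular function plus a parameterized box function, collected over all parameters up to a threshold, form a signed ring family. We determine all functions $g$ on the signed subsets of an $n$-element set with the following property: for every $f$, the minimizers of $f+\lambda g$, collected over all $\lambda$ for which $f+\lambda g$ is bisubmodular, form a signed ring family. The characterization consists of one ordinal and one metric condition, and it does not force $g$ to be monotone. For bisubmodular $g$ it says that $g$ is monotone except possibly between signed sets of sizes $n-1$ and $n$. Under the two conditions there are at most $n+1$ critical values, and this bound is attained. A stronger condition on pairwise differences covers nonlinear families with arbitrary index sets. For bisubmodular perturbations satisfying it we obtain a universal vector, which answers a question of Fujishige. The characterization also holds for submodular and $k$-submodular functions.

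**Keywords:** Bisubmodular function, signed ring family, principal partition, universal vector

**MSC:** 90C27, 52B40, 06A07

## 1. Introduction

Bisubmodular functions are the signed counterparts of submodular functions. They describe delta-matroids and the convex hulls of jump systems [4, 7, 20].

The theory of principal partitions [8] rests on the fact that, for suitable parametric submodular functions, the minimizers for all parameter values together form one distributive lattice. Fujishige [9] found a signed version. Let $f$ be bisubmodular and let $w^+,w^-$ be positive vectors on a finite set $V$. He proved that the minimizers of

$$f(X,Y)+w^+(X)-\lambda w^-(Y),\qquad \lambda\le\lambda_*:=\min_{v\in V} w^+(v)/w^-(v), \tag{1}$$

together form a signed ring family [9, Theorem 3.2 and Corollary 3.3]. Such a family is represented by a signed poset [1], which gives the decomposition.

His proof uses the monotonicity of $w^-(Y)$, as do the classical arguments in the tradition of Topkis [22]. Replacing $w^-(Y)$ by another monotone function is routine. We show that monotonicity is not necessary, and we find the exact condition. Put $n=|V|$.

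1. For an arbitrary function $g$, the minimizers of $f+\lambda g$ over the range of $\lambda$ in which this function is bisubmodular form a signed ring family for every $f$ if and only if $g$ is *admissible* (Theorem 3.6). Admissibility consists of two explicit conditions on $g$.
2. A bisubmodular $g$ is admissible if and only if it is monotone except possibly between signed sets of sizes $n-1$ and $n$ (Corollary 3.8). In the added cases an element can pass from $X$ to $Y$ in the least minimizer, which never happens in (1). There can then be $n+1$ critical values, but no more (Theorem 4.1 and Example 4.2).
3. For a family of bisubmodular functions with an arbitrary index set, the conclusion holds if all pairwise differences are *untwisted*. This condition lies between monotonicity and admissibility, and it is exact for families of two functions (Theorem 3.7).
4. Bisubmodular perturbations with untwisted differences admit a universal vector (Theorem 4.3). For (1), the universal vectors are the solutions of an explicit separable convex program (Corollary 4.5). This answers the first question of [9, Section 6].

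The characterizations in items 1 and 3 also hold for submodular and $k$-submodular functions (Theorem 5.1). To our knowledge they are new in those cases as well.

Section 2 collects preliminaries. Section 3 proves the characterizations, and Section 4 treats critical values and universal vectors. Section 5 relates the results to earlier work, and Section 6 contains some remarks.

## 2. Definitions and Preliminaries

Let $V$ be a set of $n\ge1$ elements. We identify a pair $(X,Y)$ of disjoint subsets of $V$ with the vector $s\in 3^V=\{0,\pm1\}^V$ that is $1$ on $X$, $-1$ on $Y$ and $0$ elsewhere. We write $|s|=|X|+|Y|$, and call $s$ a *signed element* if $|s|=1$. The relation $(X,Y)\sqsubseteq(X',Y')$ means $X\subseteq X'$ and $Y\subseteq Y'$. A function $g$ is *monotone* if $s\sqsubseteq t$ implies $g(s)\le g(t)$. For real $\xi$ put $\xi^+=\max\{\xi,0\}$.

The vector $s\sqcap t$ keeps the entries on which $s$ and $t$ agree and is zero elsewhere. The vector $s\sqcup t$ is the coordinatewise sign of $s+t$. A subset of $3^V$ closed under both operations is a *signed ring family*. Put

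$$\sigma_F(s,t)=F(s)+F(t)-F(s\sqcap t)-F(s\sqcup t).$$

A real function $F$ on a signed ring family is *bisubmodular* if $\sigma_F\ge0$. Its minimizers then form a signed ring family, so there is a least minimizer. Unless another domain is named, functions are defined on $3^V$.

Two kinds of pairs will be called *elementary*.

- A *square* is a pair $\{r+a,r+b\}$, where $a,b$ are signed elements at two different coordinates at which $r$ vanishes. Its meet is $r$ and its join is $r+a+b$.
- A *fork* is a pair $\{r+a,r-a\}$, where $|r|=n-1$ and $a$ is a signed element at the remaining coordinate. Its meet and its join both equal $r$, which we call its *center*.

**Lemma 2.1** ([2]). *A function $F$ is bisubmodular if and only if $\sigma_F\ge0$ on all elementary pairs.*

(Proof) By [2], $F$ is bisubmodular if and only if it is submodular in every orthant and $F(r+a)+F(r-a)\ge2F(r)$ for every $r$ and every signed element $a$ outside its support. The square inequalities express submodularity in the orthants. They give

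$$F(r+a)-F(r)\ge F(r'+a)-F(r') \tag{2}$$

whenever $r\sqsubseteq r'$ and $a$ is outside the support of $r'$. Taking $|r'|=n-1$ and adding (2) for $a$ and $-a$ reduces the second condition to forks. □

The next two lemmas are standard; compare [12] for the second.

**Lemma 2.2.** *If $F$ is bisubmodular and $F(r)\le F(z)$ for all $z$ comparable with $r$, then $r$ minimizes $F$.*

(Proof) Let $y$ be a minimizer. Since $F(r\sqcap y)\ge F(r)$, bisubmodularity shows that $r\sqcup y$ is a minimizer. For the same reason so is $r\sqcup(r\sqcup y)$, and this vector lies above $r$. □

**Lemma 2.3.** *Let $\varphi$ be bisubmodular on a nonempty signed ring family $\mathcal E$, and let $N\in\mathbb R$. Then $\varphi$ extends to a bisubmodular function on $3^V$ that is at least $N$ outside $\mathcal E$.*

(Proof) By Lemma 2.1 the function $|\xi-\eta|$ is bisubmodular on $\{0,\pm1\}^2$. Hence, for $M\ge0$, the function $\varphi(y)+M\|s-y\|_1$ is bisubmodular in $(s,y)\in3^V\times\mathcal E$. Its minimum over $y$ is bisubmodular in $s$, as we see by taking the meet and the join of two optimal $y$. For large $M$ this minimum is the required extension. □

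The last lemma says that every elementary inequality defines a facet of the cone of bisubmodular functions. This is known [3], and we include a short proof.

**Lemma 2.4.** *For each elementary pair $\pi$ there is a function $Q$ with $\sigma_Q(\pi)=0$ and $\sigma_Q(\pi')>0$ for every other elementary pair $\pi'$.*

(Proof) Write $\sigma_F(\pi')=\langle c_{\pi'},F\rangle$. The Euclidean norm of $c_{\pi'}$ is $2$ for a square and $\sqrt6$ for a fork. The function $Q_0(s)=(2n-1+\sqrt6/2)|s|-|s|^2$ satisfies $\sigma_{Q_0}(\pi')=\|c_{\pi'}\|$ for all $\pi'$. Put $Q=Q_0-c_\pi/\|c_\pi\|$. The claim follows from the Cauchy–Schwarz inequality, because the positive entries of $c_{\pi'}$ determine $\pi'$. □

## 3. Parametric Minimization along an Arbitrary Direction

For any $f,g:3^V\to\mathbb R$ and $\lambda\in\mathbb R$ consider the problem

$$(\mathbf P_\lambda):\qquad\text{Minimize }\ F_\lambda(s)=f(s)+\lambda g(s)\quad\text{subject to }\ s\in3^V .$$

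Let $p_\lambda$ be its minimum value and $\mathcal L_\lambda$ its set of minimizers. The set $\Lambda(f,g)$ of all $\lambda$ for which $F_\lambda$ is bisubmodular is a closed interval, possibly empty or unbounded. Put $\mathcal L^*=\bigcup_{\lambda\in\Lambda(f,g)}\mathcal L_\lambda$.

A pair $\{s,t\}$ is *twisted* (for $g$) if both $g(s\sqcap t)$ and $g(s\sqcup t)$ lie strictly between $g(s)$ and $g(t)$. We call $g$ *untwisted* if no elementary pair is twisted. We call $g$ *admissible* if it satisfies the following two conditions.

**(A1)** No square is twisted.

**(A2)** For every twisted fork $\{s,t\}$ with center $r$ and every $z\sqsubset r$,
$$|g(z)-g(r)|\ \ge\ \min\{|g(s)-g(r)|,\ |g(t)-g(r)|\}.$$

Monotone functions are untwisted, and untwisted functions are admissible. Both of the new properties are preserved when $g$ is multiplied by a real number or shifted by a constant.

We first study the minimum of two functions.

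**Lemma 3.1.** *Let $G_1,G_2$ be bisubmodular, $g=G_2-G_1$ and $H=\min\{G_1,G_2\}$. If $\{s,t\}$ is not twisted, then $\sigma_H(s,t)\ge0$.*

(Proof) This is clear if one $G_i$ agrees with $H$ at both $s$ and $t$. Otherwise we may assume $H(s)=G_1(s)$ and $H(t)=G_2(t)$, so that $g(t)\le0\le g(s)$. Since the pair is not twisted, its meet and join can be named $y,y'$ so that $g(y)\le g(t)$ or $g(y)\ge g(s)$. In the first case

$$H(s)+H(t)=G_1(s)+G_1(t)+g(t)\ge G_1(y)+G_1(y')+g(y)=G_2(y)+G_1(y').$$

In the second case

$$H(s)+H(t)=G_2(s)+G_2(t)-g(s)\ge G_2(y)+G_2(y')-g(y)=G_1(y)+G_2(y').$$

Both right-hand sides are at least $H(y)+H(y')$. □

On a twisted fork the inequality for $H$ can fail. The next lemma shows that, under admissibility, each adjacent square makes up the loss.

**Lemma 3.2.** *Let $G_1,G_2$ be bisubmodular with $g=G_2-G_1$ admissible, and let $H=\min\{G_1,G_2\}$. Let $|z|=n-2$, and let $a,b$ be signed elements at the two remaining coordinates. Then*

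$$H(z-a)+H(z+a+b)\ge H(z)+H(z+b). \tag{3}$$

(Proof) Put $s=z-a$, $t=z+a+b$, $r=z+b$ and $u=z-a+b$. Then $s\sqcap t=z$ and $s\sqcup t=r$, so (3) says that $\sigma_H(s,t)\ge0$. The pair $\{s,r\}$ is a square with meet $z$ and join $u$. The pair $\{u,t\}$ is a fork with center $r$. For every function $F$,

$$\sigma_F(s,t)=\sigma_F(s,r)+\sigma_F(u,t). \tag{4}$$

By Lemma 3.1, (A1) and (4), we may assume that both $\{s,t\}$ and $\{u,t\}$ are twisted. Interchanging $G_1$ and $G_2$ if necessary, assume $g(t)<g(r)$. Put

$$\alpha=g(z)-g(t),\quad \beta=g(r)-g(t),\quad \gamma=g(u)-g(t),\quad \delta=g(s)-g(t).$$

Then $0<\alpha<\delta$, $0<\beta<\delta$ and $\beta<\gamma$. We claim that

$$\sigma_{G_1}(s,t)\ge\min\{\alpha,\beta\}. \tag{5}$$

Since $\sigma_{G_1}\ge0$ and $\sigma_{G_1}+\sigma_g=\sigma_{G_2}\ge0$, we have

$$\sigma_{G_1}(u,t)\ge(2\beta-\gamma)^+,\qquad \sigma_{G_1}(s,r)\ge(\alpha+\gamma-\beta-\delta)^+ .$$

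Condition (A2), applied to $\{u,t\}$ and $z$, reads $|\alpha-\beta|\ge\min\{\gamma-\beta,\beta\}$.

Suppose $\alpha\le\beta$. As $\beta-\alpha<\beta$, we get $\beta-\alpha\ge\gamma-\beta$. Thus $2\beta-\gamma\ge\alpha$, and (5) follows from (4).

Suppose $\alpha>\beta$. Then $g(z)$ lies strictly between $g(r)$ and $g(s)$. By (A1), $g(u)$ does not, so $\gamma\ge\delta$. Hence

$$\sigma_{G_1}(s,t)\ge(\alpha-\beta)+(2\beta-\gamma)^+\ge\min\{\gamma-\beta,\beta\}+(2\beta-\gamma)^+=\beta .$$

This proves (5).

If one $G_i$ agrees with $H$ at both $s$ and $t$, then (3) is clear. Otherwise $g(t)<g(s)$ forces $H(s)=G_1(s)$ and $H(t)=G_2(t)$. By (5),

$$\begin{aligned}H(s)+H(t)&=G_1(z)+G_1(r)+\sigma_{G_1}(s,t)+g(t)\\&\ge G_1(z)+G_1(r)+\min\{g(z),g(r)\}\ \ge\ H(z)+H(r).\qquad\square\end{aligned}$$

For a function $H$, define $\widetilde H$ as follows. If $r$ is the center of the fork $\{r+a,r-a\}$, put

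$$\widetilde H(r)=\min\Big\{H(r),\ \tfrac12\big(H(r+a)+H(r-a)\big)\Big\}.$$

Put $\widetilde H(s)=H(s)$ whenever $|s|\ne n-1$.

**Lemma 3.3.** *If $G_1,G_2$ are bisubmodular with an admissible difference and $H=\min\{G_1,G_2\}$, then $\widetilde H$ is bisubmodular.*

(Proof) We use Lemma 2.1. The fork inequalities hold by definition. Consider a square $\{z+a,z+b\}$. Its inequality holds for $H$ by Lemma 3.1. If $|z|\le n-3$, passing to $\widetilde H$ can only lower the value at the join, so the inequality persists.

Let $|z|=n-2$ and write $h_{i,j}=H(z+ia+jb)$. Lemmas 3.1 and 3.2 give

$$h_{1,0}+h_{0,1}\ge h_{0,0}+h_{1,1}, \tag{6}$$
$$h_{0,1}+h_{1,-1}\ge h_{0,0}+h_{1,0}, \tag{7}$$
$$h_{1,0}+h_{-1,1}\ge h_{0,0}+h_{0,1}. \tag{8}$$

We must show that

$$\min\{h_{1,0},\tfrac12(h_{1,1}+h_{1,-1})\}+\min\{h_{0,1},\tfrac12(h_{1,1}+h_{-1,1})\}\ge h_{0,0}+h_{1,1}.$$

If both minima are attained by their first terms, this is (6). If only the left one is attained by its second term, it is half the sum of (6) and (7). If only the right one is, it is half the sum of (6) and (8). If both are, it is half the sum of (7) and (8). □

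It remains to deal with the centers of forks. Here we use the intermediate parameter values.

**Lemma 3.4.** *Let $g$ be admissible and $\lambda,\mu\in\Lambda(f,g)$. Let $\{s,t\}$ be a fork with center $r$, where $s\in\mathcal L_\lambda$ and $t\in\mathcal L_\mu$. Then $r\in\mathcal L_\nu$ for some $\nu$ in the closed interval with ends $\lambda$ and $\mu$.*

(Proof) If the fork is not twisted, Lemma 3.1 applied to $F_\lambda-p_\lambda$ and $F_\mu-p_\mu$ gives $r\in\mathcal L_\lambda\cup\mathcal L_\mu$.

Suppose it is twisted. By symmetry assume $B:=|g(t)-g(r)|\le|g(s)-g(r)|$. Changing the signs of $g$, $\lambda$ and $\mu$ if necessary, assume $g(t)<g(r)<g(s)$. The optimality of $s$ and $t$ gives $(\mu-\lambda)(g(s)-g(t))\ge0$, so $\lambda\le\mu$.

The affine function $d(\nu)=F_\nu(t)-F_\nu(r)$ has slope $-B$. It satisfies $d(\lambda)\ge F_\lambda(r)-F_\lambda(s)\ge0$ and $d(\mu)\le0$. Choose $\nu\in[\lambda,\mu]$ with $d(\nu)=0$. Then $(\nu-\lambda)B=d(\lambda)$, and $F_\nu$ is bisubmodular.

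We verify the hypothesis of Lemma 2.2 for $F_\nu$ and $r$. Every $t'\sqsupset r$ other than $t$ forms a fork with $t$. Since $F_\nu(t)=F_\nu(r)$, this gives $F_\nu(t')\ge F_\nu(r)$.

Now let $z\sqsubset r$. By (A2), either $g(z)\le g(t)$ or $g(z)\ge g(r)+B$. In the first case

$$F_\nu(z)-F_\nu(r)=F_\nu(z)-F_\nu(t)\ge F_\mu(z)-F_\mu(t)\ge0 .$$

In the second case

$$F_\nu(z)-F_\nu(r)\ge F_\lambda(z)-F_\lambda(r)+(\nu-\lambda)B\ge F_\lambda(s)-F_\lambda(r)+d(\lambda)=\sigma_{F_\lambda}(s,t)\ge0 .$$

Hence $r\in\mathcal L_\nu$. □

The next lemma supplies the counterexamples.

**Lemma 3.5.** *Suppose that $g$ is not untwisted. Then there are a function $f$, a sign $\theta\in\{1,-1\}$ with $0,\theta\in\Lambda(f,g)$, minimizers $s\in\mathcal L_0$ and $t\in\mathcal L_\theta$, and a vector $y\in\{s\sqcap t,s\sqcup t\}$ such that $y\notin\mathcal L_0\cup\mathcal L_\theta$.*

*If $g$ is not admissible, these can be chosen so that $y\notin\mathcal L_\lambda$ for every real $\lambda$. If $g$ is bisubmodular, we can take $\theta=1$.*

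(Proof) Let $\pi=\{s,t\}$ be a twisted elementary pair, chosen to violate (A1) or (A2) if possible. Replacing $g$ by $\theta g$, assume $\sigma_g(\pi)\ge0$; no replacement is needed for bisubmodular $g$. Name the pair so that $g(t)<g(s)$.

Let $\mathcal E$ be a signed ring family whose only incomparable pair is $\pi$, and let $\varphi:\mathcal E\to\mathbb R$ satisfy $\sigma_\varphi(\pi)=0$. We claim that $\varphi$ has an extension $f$ such that $f$ and $f+g$ are bisubmodular and have all their minimizers in $\mathcal E$. Take $Q$ from Lemma 2.4. For large $K>0$, both $KQ$ and $KQ+g$ are bisubmodular by Lemma 2.1. The function $\varphi-KQ$ is bisubmodular on $\mathcal E$. Extending it by Lemma 2.3 with large $N$, and adding $KQ$, gives $f$.

We now choose $\mathcal E$ and $\varphi$. In each case $\varepsilon>0$ is sufficiently small. Then $s\in\mathcal L_0$, because $\varphi\ge\varphi(s)=0$. Also $t$ is the unique member of $\mathcal L_1$, because it will be the unique minimizer of $g$ on $\mathcal E$.

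*Case 1: $\pi$ is a square.* Name its meet and join $y,y'$ so that $g(y')\le g(y)$. Let $\mathcal E=\{s,t,y,y'\}$, with

$$\varphi(s)=\varphi(y')=0,\qquad \varphi(t)=\varphi(y)=\varepsilon .$$

Then $F_\lambda(y)>F_\lambda(y')$ for $\lambda\ge0$, and $F_\lambda(y)>F_\lambda(s)$ for $\lambda\le0$. So $y$ is never a minimizer.

*Case 2: $\pi$ is a fork with center $y$, and some $z\sqsubset y$ violates* (A2). Since $\sigma_g(\pi)\ge0$, the minimum in (A2) is $B=g(y)-g(t)$. Thus $|g(z)-g(y)|<B$, and in particular $g(z)>g(t)$. Let $\mathcal E=\{z,y,s,t\}$, with

$$\varphi(s)=\varphi(z)=0,\qquad\varphi(y)=\varepsilon,\qquad\varphi(t)=2\varepsilon .$$

Suppose $y\in\mathcal L_\lambda$. Comparison with $s$ gives $\lambda>0$. Comparison with $t$ gives $\lambda B\le\varepsilon$. Comparison with $z$ gives $\varepsilon\le\lambda(g(z)-g(y))<\lambda B$, a contradiction.

*Case 3: $\pi$ is any other twisted fork, with center $y$.* Let $\mathcal E=\{y,s,t\}$, with the values of Case 2. Then $\mathcal L_0=\{s\}$ and $\mathcal L_1=\{t\}$. □

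We can now prove the main theorem.

**Theorem 3.6.** *For any $g:3^V\to\mathbb R$ the following are equivalent.*

(a) *$g$ is admissible.*

(b) *For every $f$ and every interval $I\subseteq\Lambda(f,g)$, the union $\bigcup_{\lambda\in I}\mathcal L_\lambda$ is a signed ring family.*

(c) *For every $f$, $\mathcal L^*$ is a signed ring family.*

(Proof) Clearly (b) implies (c), and (c) implies (a) by Lemma 3.5.

Assume (a). Let $s\in\mathcal L_\lambda$ and $t\in\mathcal L_\mu$ with $\lambda,\mu\in I$, and put

$$H=\min\{F_\lambda-p_\lambda,\ F_\mu-p_\mu\}. \tag{9}$$

This function is nonnegative, and its zero set is $\mathcal L_\lambda\cup\mathcal L_\mu$. The function $\widetilde H$ is nonnegative, vanishes at $s$ and $t$, and is bisubmodular by Lemma 3.3. It therefore vanishes at $s\sqcap t$ and $s\sqcup t$.

A zero of $\widetilde H$ is either a zero of $H$ or the center of a fork contained in $\mathcal L_\lambda\cup\mathcal L_\mu$. By Lemma 3.4 it belongs to $\mathcal L_\nu$ for some $\nu\in I$. □

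Problem (1) is the case $g(X,Y)=-w^-(Y)$, with $w^+(X)$ absorbed into $f$. Even there the range may grow, since $\lambda$ can pass $\lambda_*$ as long as the whole objective stays bisubmodular.

When intermediate parameter values are not available, the exact condition is that of being untwisted.

**Theorem 3.7.** *Let $(G_\lambda)_{\lambda\in\Lambda}$ be a nonempty family of bisubmodular functions, with an arbitrary index set, such that every difference $G_\lambda-G_\mu$ is untwisted.*

(a) *For any reals $q_\lambda$, the function $\inf_\lambda(G_\lambda-q_\lambda)$ is bisubmodular, provided that it is finite.*

(b) *The minimizers of all the $G_\lambda$ together form a signed ring family, and their least minimizers form a chain.*

*Conversely, every function that is not untwisted is the difference of two bisubmodular functions whose minimizers together do not form a signed ring family.*

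(Proof) By Lemmas 2.1 and 3.1, $H_{\lambda\mu}=\min\{G_\lambda-q_\lambda,G_\mu-q_\mu\}$ is bisubmodular. Hence

$$G_\lambda(s)-q_\lambda+G_\mu(t)-q_\mu\ge H_{\lambda\mu}(s\sqcap t)+H_{\lambda\mu}(s\sqcup t).$$

Taking infima proves (a).

For (b) take $q_\lambda=\min G_\lambda$. If $s$ minimizes $G_\lambda$ and $t$ minimizes $G_\mu$, then $s\sqcap t$ and $s\sqcup t$ are zeros of $H_{\lambda\mu}$. So each of them minimizes $G_\lambda$ or $G_\mu$. If $s$ and $t$ are the least minimizers, this forces $s\sqcap t\in\{s,t\}$.

The converse is Lemma 3.5. □

For example, let $\rho:3^V\to\mathbb Z$ increase by $0$ or $1$ whenever a signed element is added. One may take $|Y|$, $|X|+|Y|$, or the rank of $Y$ in a matroid. On an elementary pair $\{s,t\}$, two of the numbers $\rho(s),\rho(t),\rho(s\sqcap t)$ coincide. Hence $\phi\circ\rho$ is untwisted for every $\phi:\mathbb Z\to\mathbb R$. For fixed $f$ and $\rho$, the minimizers of *all* bisubmodular functions of the form $f+\phi\circ\rho$ therefore form one signed ring family.

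For a pair of bisubmodular functions the criterion becomes simple. Call $g$ *almost monotone* if $g(z)\le g(t)$ whenever $z\sqsubseteq t$ and $|z|\le n-2$.

**Corollary 3.8.** *Let $g$ be bisubmodular. Then $\bigcup_{\lambda\ge0}\mathcal L_\lambda$ is a signed ring family for every bisubmodular $f$ if and only if $g$ is almost monotone.*

(Proof) By Theorem 3.6 and Lemma 3.5 with $\theta=1$, the first property is equivalent to admissibility.

Let $g$ be almost monotone. The meet of a square has size at most $n-2$, so (A1) holds. In (A2), with $g(t)<g(r)<g(s)$, we have $|z|\le n-2$. Hence $g(z)\le g(t)$, and (A2) holds.

Conversely, let $g$ be admissible, $z\sqsubseteq t$ and $|z|\le n-2$. Put $c=g(z)$ and $H=\min\{c,g\}$. By Lemma 3.3, $\widetilde H$ is bisubmodular. Also $\widetilde H\le c$ and $\widetilde H(z)=c$. The vector $t'=2z-t$ satisfies $t\sqcap t'=t\sqcup t'=z$. Therefore

$$g(t)\ge\widetilde H(t)\ge2c-\widetilde H(t')\ge c.\qquad\square$$

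The next corollary explains the form of (1).

**Corollary 3.9.** *Let $n\ge2$ and $g(X,Y)=u(X)+u'(Y)$, where $u,u'\in\mathbb R^V$. Then $g$ is admissible if and only if $u,u'\ge0$ or $u,u'\le0$.*

(Proof) In these two cases $g$ or $-g$ is monotone. Otherwise there are signed elements $a,b$ with $g(a)>0>g(b)$. If they can be chosen at different coordinates, the square $\{a,b\}$ is twisted. If not, then $b=-a$, and $u$ and $u'$ vanish at all other coordinates. A fork $\{r+a,r-a\}$ is then twisted, and $z=0$ violates (A2). □

## 4. Critical Values and Universal Vectors

Fix an interval $I\subseteq\Lambda(f,g)$. The *critical values* are the breakpoints of the concave function $\lambda\mapsto p_\lambda$ in the interior of $I$. Let $s_\lambda$ be the least member of $\mathcal L_\lambda$.

**Theorem 4.1.** *If $g$ is admissible, then any two of the vectors $s_\lambda$ $(\lambda\in I)$ are comparable or form a fork, and there are at most $n+1$ critical values. If $g$ is untwisted, there are at most $n$.*

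(Proof) With $H$ as in (9), the vector $m=s_\lambda\sqcap s_\mu$ is a zero of $\widetilde H$. If $H(m)=0$, then $m$ equals $s_\lambda$ or $s_\mu$. Otherwise $|m|=n-1$, and $s_\lambda,s_\mu$ are comparable or form the fork with center $m$.

Consequently the $s_\lambda$ include at most one vector of each size less than $n$. They include at most two of size $n$, since three vectors in $\{\pm1\}^V$ cannot differ pairwise in exactly one coordinate. Thus on $I$ the function $p_\lambda$ is the minimum of at most $n+2$ affine functions.

For untwisted $g$ the $s_\lambda$ form a chain by Theorem 3.7, so $n+1$ affine functions suffice. □

**Example 4.2.** Define

$$g(s)=2|s|\quad(|s|<n),\qquad g(s)=2n-2+\prod_{v\in V}s(v)\quad(|s|=n).$$

This is the support function of the type $D_n$ orbit of $(2,\dots,2,1)$, that is, its orbit under permutations and even numbers of sign changes. We have $\sigma_g\in\{0,1,3\}$ on squares and $\sigma_g=0$ on forks, so $g$ is bisubmodular. It is almost monotone, and every fork is twisted.

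Let $\mathcal E$ consist of a chain $r_0\sqsubset\dots\sqsubset r_{n-1}$ with $|r_i|=i$, together with the fork centered at $r_{n-1}$. The function $g$ takes $n+2$ distinct values on $\mathcal E$. The function $\varphi=(2n-g)^2$ is bisubmodular on $\mathcal E$, since $\sigma_\varphi=2$ on the fork. Extend it to $f$ by Lemma 2.3 with large $N$.

Each $y\in\mathcal E$ is then the unique minimizer of $F_\lambda$ at $\lambda=2(2n-g(y))>0$. So there are $n+1$ critical values in $(0,\infty)$. The unique minimizer moves from one end of the fork, through its center, to the other end, so one element changes its sign.

We turn to the dual side. For bisubmodular $f$ with $f(0)=0$, let

$$\mathrm P_*(f)=\{x\in\mathbb R^V\mid\langle x,s\rangle\le f(s)\text{ for all }s\in3^V\}.$$

For any function $F$, let $\widehat F$ be its extension to $[-1,1]^V$ that is affine on the convex hull of each maximal chain of $3^V$. We use the following known fact [7, 20]. If $F$ is bisubmodular, then $\mathrm P_*(F-F(0))$ is a nonempty polytope, and

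$$\widehat F(y)=F(0)+\max\{\langle x,y\rangle\mid x\in\mathrm P_*(F-F(0))\}. \tag{10}$$

Given a family $(g_\lambda)_{\lambda\in\Lambda}$, now let $p_\lambda$ and $\mathcal L_\lambda$ refer to $f+g_\lambda$. We call $x\in\mathrm P_*(f)$ *universal* if

$$\min_{s\in3^V}\{\langle x,s\rangle+g_\lambda(s)\}=p_\lambda\qquad\text{for all }\lambda\in\Lambda .$$

Thus one linear function replaces $f$ in all the problems at once.

**Theorem 4.3.** *Let $f$ be bisubmodular with $f(0)=0$. Let $(g_\lambda)_{\lambda\in\Lambda}$ be a nonempty family of bisubmodular functions with untwisted differences. Then a universal vector exists. For every universal $x$, the family $\mathcal L_\lambda$ consists of the minimizers $s$ of $\langle x,\cdot\rangle+g_\lambda$ that satisfy $\langle x,s\rangle=f(s)$.*

(Proof) Put $h=\inf_\lambda(g_\lambda-p_\lambda)$. We have $h\ge-f$, so $h$ is finite, and it is bisubmodular by Theorem 3.7(a). Hence $\widehat h$ is convex, and $\widehat f+\widehat h\ge0$. By (10) and the minimax theorem,

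$$\max_{x\in\mathrm P_*(f)}\ \min_{y\in[-1,1]^V}\{\langle x,y\rangle+\widehat h(y)\}=\min_{y\in[-1,1]^V}\{\widehat f(y)+\widehat h(y)\}\ge0 .$$

An optimal $x$ therefore satisfies

$$f(s)+g_\lambda(s)\ge\langle x,s\rangle+g_\lambda(s)\ge p_\lambda\qquad\text{for all }s\text{ and }\lambda . \tag{11}$$

Taking $s\in\mathcal L_\lambda$ shows that $x$ is universal. Every universal $x$ satisfies (11), and this gives the last assertion. □

Almost monotonicity is enough for a signed ring family, but it is not enough for a universal vector.

**Corollary 4.4.** *Let $g$ be bisubmodular. The family $(\lambda g)_{\lambda\ge0}$ has a universal vector for every bisubmodular $f$ with $f(0)=0$ if and only if $g$ is monotone.*

(Proof) Sufficiency follows from Theorem 4.3. Suppose that $g(r+a)<g(r)$ for some $r$ and some signed element $a$ outside its support. By (2) we may assume $|r|=n-1$. Put $t=r+a$ and $s=r-a$, so that $g(t)<g(r)<g(s)$.

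Define $\varphi(s)=\varphi(r)=0$ and $\varphi(t)=\varepsilon$, with small $\varepsilon>0$. Extend $\varphi$ by Lemma 2.3 with large $N$, and subtract a constant to obtain $f$ with $f(0)=0$. Then $s,r\in\mathcal L_0$ and $t\in\mathcal L_1$. By (11), a universal $x$ would agree with $f$ at $s,r,t$. This is impossible, because $s+t=2r$ and $\sigma_f(s,t)=\varepsilon$. □

For problem (1) we obtain the optimization problem asked for in [9].

**Corollary 4.5.** *Let $f$ be bisubmodular with $f(0)=0$, and let $g_\lambda(X,Y)=w^+(X)-\lambda w^-(Y)$ for $\lambda\le\lambda_*$, as in* (1). *Choose $\lambda_0<\lambda_*$ with $f(\{v\},\emptyset)+\lambda_0w^-(v)\le0$ for all $v$. Then universal vectors exist, and they are exactly the minimizers over $\mathrm P_*(f)$ of*

$$\sum_{v\in V}\left[(\lambda_*-\lambda_0)\big(-x(v)-w^+(v)\big)^++\frac{\big((x(v)+\lambda_*w^-(v))^+\big)^2}{2w^-(v)}\right]. \tag{12}$$

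*For any such $x$, the critical values are the numbers $-x(v)/w^-(v)$ that are less than $\lambda_*$. A pair $(X,Y)\in3^V$ belongs to $\mathcal L_\lambda$ if and only if $x(X)-x(Y)=f(X,Y)$ and*

$$\begin{gathered}\{v\mid x(v)<-w^+(v)\}\subseteq X\subseteq\{v\mid x(v)\le-w^+(v)\},\\ \{v\mid x(v)>-\lambda w^-(v)\}\subseteq Y\subseteq\{v\mid x(v)\ge-\lambda w^-(v)\}.\end{gathered}$$

(Proof) The $g_\lambda$ are bisubmodular by Lemma 2.1, and their differences are multiples of $w^-(Y)$. So Theorem 4.3 applies. Minimizing $\langle x,s\rangle+g_\lambda(s)$ coordinatewise gives the value $-D_\lambda(x)$, where

$$D_\lambda(x)=\sum_{v\in V}\Big[\big(-x(v)-w^+(v)\big)^++\big(x(v)+\lambda w^-(v)\big)^+\Big].$$

The minimizers are the pairs satisfying the displayed inclusions. This proves the description of $\mathcal L_\lambda$.

On $\mathrm P_*(f)$ we have $D_\lambda\ge-p_\lambda$, with equality for universal vectors. Hence the universal vectors are the common minimizers of all the $D_\lambda$. The breakpoints of $p_\lambda=-D_\lambda(x)$ are then as stated.

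For $\lambda\le\lambda_0$ we have $D_\lambda=D_{\lambda_0}$ on $\mathrm P_*(f)$, and (12) equals $\int_{\lambda_0}^{\lambda_*}D_\lambda(x)\,d\lambda$ there. A common minimizer exists, and $D_\lambda(x)$ and $p_\lambda$ are continuous in $\lambda$. So the minimizers of this integral are exactly the common minimizers. □

## 5. Relation to Earlier Work

### 5.1. Submodular and $k$-submodular functions

On $\{0,1,\dots,k\}^V$ the two operations are defined coordinatewise. Two distinct nonzero labels have meet and join $0$. Otherwise the meet is the minimum and the join is the maximum. The functions with $\sigma_F\ge0$ are called *$k$-submodular* [13]. They are the submodular functions for $k=1$ and the bisubmodular functions for $k=2$.

A square now arises from $r$ by labeling one or the other of two unlabeled elements. A fork arises by giving two different labels to the only unlabeled element of $r$. The definitions of Section 3 then make sense for every $k$.

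**Theorem 5.1.** *For every $k\ge1$, Theorems 3.6 and 3.7 hold for $k$-submodular functions, with "signed ring family" read as "family closed under $\sqcap$ and $\sqcup$".*

(Proof) Lemma 2.1 is classical for $k=1$. For $k\ge2$ it follows as before from the theorem of Ward and Živný [23]: a function is $k$-submodular if and only if it is submodular in every orthant and the marginal values of two different labels at an unlabeled element always have a nonnegative sum.

In Lemma 2.3, replace $|\xi-\eta|$ by the distance in the star with center $0$ and leaves $1,\dots,k$. This distance satisfies the elementary inequalities. The proofs of Lemmas 2.2, 2.4, 3.1, 3.4 and 3.5, and of Theorem 3.7, are unchanged.

It remains to prove that (a) implies (b) in Theorem 3.6. For $k=1$ there are no forks, so this follows from Theorem 3.7. For $k\ge2$, let $s\in\mathcal L_\lambda$ and $t\in\mathcal L_\mu$. At each coordinate choose two nonzero labels that include those used by $s$ and $t$. Together with $0$ they define a copy of $3^V$, on which $g$ is admissible. Apply Lemma 3.3 to the restriction of (9) to this copy. It shows that each of $s\sqcap t$ and $s\sqcup t$ either lies in $\mathcal L_\lambda\cup\mathcal L_\mu$ or is the center of a fork contained in that union. Lemma 3.4, applied on the whole domain, finishes the proof. □

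### 5.2. Principal partition of a pair of submodular functions

Iri [14] and Nakamura [19] studied the minimization of $\rho_1(X)+\lambda\rho_2(V\setminus X)$ for polymatroid rank functions $\rho_1,\rho_2$. This problem is not covered by [9]. Fujishige and Nagano [10] extended it to strong-map sequences, in which the differences are monotone. For linear parameterizations, the case $k=1$ gives the exact range of this theory.

**Corollary 5.2.** *Let $g:2^V\to\mathbb R$ be submodular. The minimizers of $f+\lambda g$ $(\lambda\ge0)$ together form a lattice under union and intersection for every submodular $f$ if and only if*

$$g(T)\ge\min\{g(R),g(U)\}\qquad\text{whenever }R\subseteq T\subseteq U . \tag{13}$$

(Proof) By Theorem 5.1 and Lemma 3.5 with $\theta=1$, the first property is equivalent to (A1). Clearly (13) excludes twisted squares. Conversely, assume (A1) and put $c=\min\{g(R),g(U)\}$. Then $H=\min\{c,g\}$ is submodular by Theorem 5.1. Hence $H(T)+H(R\cup(U\setminus T))\ge2c$. Since $H\le c$, this gives $g(T)\ge c$. □

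Condition (13) holds for $\rho_2(V\setminus X)$. It also holds for some functions that are monotone in neither direction, such as $|X|\,|V\setminus X|$.

### 5.3. Monotone comparative statics and universal bases

Topkis [22] derived nested minimizers from monotone differences. Milgrom and Shannon [18] gave ordinal conditions characterizing monotone dependence of the optimal set on the parameter. Granot, McCormick, Queyranne and Tardella [11] gave weaker sufficient conditions for nested minimum cuts. These results concern movement in a prescribed direction, whereas we ask only that the union be closed. Lemma 3.1 extends the observation of Lovász [15] that the minimum of two submodular functions with a monotone difference is submodular.

Theorem 4.3 is a signed analogue of the universal bases of [6, 10, 19]. Its minimax step is the convexity proof of the discrete separation theorem in [15]. For boxes, closely related results are known. Lovász [16] proved that a jump system contains a point that is simultaneously nearest to all members of a chain of boxes. Schoot Uiterkamp [21] characterized bisubmodular polyhedra by simultaneous separable optimization. Theorem 4.3 requires neither boxes nor an order on the parameters, and Corollary 4.4 gives its exact scope for the families $(\lambda g)_{\lambda\ge0}$.

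## 6. Concluding Remarks

Theorem 3.6 determines the linear parameterizations for which the signed principal partition exists for every $f$. It says nothing about an individual $f$, whose minimizers may form a signed ring family even when $g$ is not admissible.

For admissible $g$ and a given compact interval $I\subseteq\Lambda(f,g)$, Theorem 4.1 also gives an algorithm. The method of Eisner and Severance [5] finds all critical values with $O(n)$ bisubmodular minimizations, each of which takes strongly polynomial time [17].

For nonlinear families, Theorem 3.7 gives a sufficient condition that is exact for two functions. Continuous curves can do better, as Example 4.2 shows. Characterizing all continuous curves of perturbations that yield a signed ring family remains open.
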